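# A Short Proof of the Capacity Bounds for Two-Layer Networks with Binary Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ji and Psaltis showed that the capacity $C$ of $(N-2L-1)$ threshold networks with $W$ binary weights, integer hidden thresholds, and zero output threshold satisfies $\Omega(W/\ln W)\le C\le O(W)$. We give a short, self-contained proof. For the lower bound, each hidden unit is built to fire on one group of samples and on no others, and the contributions of the silent units cancel at the output. The analysis consists of one mean, one tail estimate, and a union bound. It needs neither normal nor Poisson approximation, and it relaxes the restriction $L=o(N^{1/8})$ to $\ln L=o(N)$. The upper bound follows by counting.**

***Index Terms*— Binary weights, capacity, Hebb rule, threshold networks.**

## I. Introduction

The capacity of a class of networks measures how many randomly labeled samples its members can fit. For two-layer networks with $W$ real weights, Baum [2] obtained the lower bound $\Omega(W)$ by dividing the samples into groups and devoting separate hidden units to each group. For one neuron with weights $\pm1$, Venkatesh [7] studied the majority rule, which sets each weight to the sign of a sum over the samples. Ji and Psaltis [4], following their earlier work [3], used both grouping and signs of sums to prove that two-layer networks with weights $\pm1$ have

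$$\Omega(W/\ln W)\le C\le O(W). \tag{1}$$

Theirs is the only proof of (1) that we know. It encloses groups of samples from one class between parallel hyperplanes. The errors are then analyzed with asymptotic expansions of the normal approximation in one and two dimensions, an independence argument between the two classes, and Stein's Poisson approximation.

In this paper we keep the weight rule of [4] and simplify both the network and its analysis. Every group receives a single hidden unit, all units share one threshold, and the two classes are treated alike. We show that the probability that a given unit errs on a given sample is small enough to be summed over all units and samples. The dependence among errors therefore never has to be examined.

The tools are classical. Comparing the signal of a stored pattern with the noise from the others is familiar from associative memories [6]. The analysis closest in spirit to ours is that of Baldi and Vershynin [1], who use sub-Gaussian estimates to store sparse targets in a threshold layer with the unclipped Hebb rule. We bound the signal by Littlewood's fourth-moment argument [5] and the noise by the Bernstein–Chernoff method. Both calculations are given in full. The counting argument for the upper bound is that of [4].

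Table I collects the notation, and Section II specifies the model. Sections III and IV treat the lower and upper bounds. The only lemma is proved in the Appendix.

**TABLE I. List of Notations**

| Notation | Explanation |
|---|---|
| $N$, $2L$ | numbers of inputs and of hidden units |
| $W=2L(N+1)$ | number of weights |
| $n$ | number of samples |
| $G_l$, $M$ | group of samples stored by hidden unit $l$, and its size |
| $w_l$, $v_l$ | incoming weight vector and outgoing weight of unit $l$ |
| $t$ | common threshold of the constructed hidden units |
| $\sigma^2$, $b$ | variance of a sample coordinate, and a bound on its magnitude |

## II. Definition of the Capacity

Put $\operatorname{sgn}(s)=1$ for $s>0$ and $\operatorname{sgn}(s)=-1$ for $s\le0$. An $(N-2L-1)$ network with binary weights assigns to $X\in R^N$ the label

$$\operatorname{sgn}\left(\sum_{l=1}^{2L}v_l\operatorname{sgn}(w_l\cdot X-t_l)\right),\qquad w_l\in\{-1,1\}^N,\quad v_l\in\{-1,1\}. \tag{2}$$

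As in [4], the $t_l$ are integers in $[-C'N,C'N]$, where $C'\ge1$ is a constant. We say that unit $l$ *fires* on $X$ if $w_l\cdot X>t_l$.

All coordinates of all samples are independent copies of a fixed random variable $x$ with

$$\boldsymbol Ex=0,\qquad \boldsymbol Ex^2=\sigma^2>0,\qquad |x|\le b. \tag{3}$$

This includes the distributions of [4, Sec. III-A], which are also required to be continuous, symmetric, and bounded away from zero.

*Definition 1. The Capacity $C$:* Draw $n$ samples and, independently, a uniformly random dichotomy, that is, a label $\pm1$ for each sample. The capacity $C$ at tolerance $\delta$ is the largest $n$ for which, with probability at least $1-\delta$, some network (2) reproduces every label.

In [4], $\delta$ tends to zero at a particular polynomial rate in $1/N$ and $1/L$. We cover all such rates by fixing an arbitrary $r>0$ and allowing any $\delta$ with $W^{-r}\le\delta\le\frac12$.

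## III. Evaluation of the Lower Bound

### A. Construction of the Network

Let $M$ be an integer with

$$M_0\le M\le N,\qquad M_0=\left\lceil\max\left(b^2/\sigma^2,\ 16/\sigma^2,\ \sigma^2\right)\right\rceil. \tag{4}$$

Fix a dichotomy with at most $LM$ samples in each class. We may assume that each class has exactly $LM$ samples, since adding fresh independent samples only makes the task harder. Using the indices of the samples alone, cut each class into $L$ groups of size $M$. Call the groups $G_1,\dots,G_{2L}$, and set

$$w_l=\operatorname{sgn}\Bigl(\sum_{X\in G_l}X\Bigr),\qquad v_l=\text{the label of }G_l,\qquad t_l=t=\left\lfloor\frac{\sigma N}{4\sqrt M}\right\rfloor, \tag{5}$$

where the sign is taken coordinatewise. By (4), the number being rounded lies in $[1,N]$. Hence $t$ is an admissible threshold, and

$$\frac{\sigma N}{8\sqrt M}\le t\le\frac{\sigma N}{4\sqrt M}. \tag{6}$$

Unit $l$ is meant to fire on the samples of $G_l$ and on no others. We say that it *errs* on a sample if it behaves otherwise on that sample.

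Suppose that no unit errs on $X\in G_k$. Half of the $v_l$ equal $1$ and half equal $-1$, so the output unit receives

$$v_k-\sum_{l\ne k}v_l=2v_k. \tag{7}$$

Thus $X$ is classified correctly.

### B. Probability of Error for a Single Sample

*Lemma 1:* For each sample $X$ and each $l$,

$$\Pr(\text{unit } l\text{ errs on }X)\le e^{-N/(256M)}. \tag{8}$$

The proof, given in the Appendix, has two parts. The first shows that $w_l\cdot X$ has mean at least $2t$ when $X\in G_l$, and mean zero otherwise. An error therefore requires a deviation of at least $t$ from the mean. The second part bounds the probability of that deviation.

### C. Probability of Error for All Samples

*Theorem 1:* Assume (3) and (4), and fix a dichotomy with at most $LM$ samples in each class. The network (5) implements it with probability at least

$$1-4L^2M\,e^{-N/(256M)}.$$

*Proof:* Sum (8) over the $2L$ units and the $2LM$ samples, and apply (7). Q.E.D.

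*Corollary 1:* Let $\alpha=256(r+2)$. If $N\ge\alpha M_0\ln W$, then

$$C\ge\frac{W}{8\alpha\ln W}. \tag{9}$$

*Proof:* Take $M=\lfloor N/(\alpha\ln W)\rfloor$, which satisfies (4). Theorem 1 applies to every dichotomy of $n\le LM$ samples. Since $4L^2M\le W^2$, the probability of failure is at most $W^2\,W^{-(r+2)}\le\delta$. Averaging over the dichotomy gives

$$C\ge LM\ge\frac{LN}{2\alpha\ln W}\ge\frac{W}{8\alpha\ln W}.$$

Q.E.D.

The hypothesis of Corollary 1 holds for all large $N$ whenever $\ln L=o(N)$. In particular, it holds throughout the range $L=o(N^{1/8})$ of [4]. As in [4], the constant in the bound does not depend on the distribution of the samples. We have chosen it for ease of calculation, and a remark in the Appendix shows how to sharpen it.

## IV. Evaluation of an Upper Bound

There are $2^W$ choices of weights in (2), and at most $2C'N+1$ choices for each threshold. The number of networks is therefore at most

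$$2^W(2C'N+1)^{2L}=2^{(1+\epsilon_N)W},\qquad \epsilon_N=\frac{\log_2(2C'N+1)}{N+1}\to0.$$

On any $n$ points, each network implements just one of the $2^n$ dichotomies. Wherever the points lie, a random dichotomy can thus be implemented with probability at most $2^{(1+\epsilon_N)W-n}$. For fixed $\gamma>0$ and large $N$, this is exponentially small in $W$ once $n\ge(1+\gamma)W$. Since $\delta\le\frac12$, it also follows that

$$C\le(1+\epsilon_N)W+1. \tag{10}$$

## V. Conclusion

Inequalities (9) and (10) give the theorem of Ji and Psaltis,

$$\Omega\left(\frac{W}{\ln W}\right)\le C\le O(W).$$

The proof applies to every bounded, nonconstant coordinate distribution of mean zero, to every polynomial rate for $\delta$, and to every $L\ge1$ with $\ln L=o(N)$. The factor $\ln W$ enters only through the union bound in Theorem 1. The argument does not decide whether a different choice of weights can remove it.

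## Appendix: Proof of Lemma 1

*Proof:* Write $X=(x_1,\dots,x_N)$ and

$$z=w_l\cdot X=\sum_{i=1}^N u_i,\qquad u_i=w_{li}x_i.$$

The term $u_i$ depends only on the $i$th coordinates of the samples. Hence the $u_i$ are independent and identically distributed, whether or not $X\in G_l$. Since $w_{li}=\pm1$, we have $|u_i|\le b$ and $\boldsymbol Eu_i^2=\sigma^2$.

*Part I. The Mean:* If $X\notin G_l$, then $X$ is independent of $w_l$, so $\boldsymbol Ez=0$.

If $X\in G_l$, let $S$ be the sum of the $i$th coordinates of the $M$ samples in $G_l$, so that $w_{li}=\operatorname{sgn}S$. These $M$ coordinates are exchangeable, so

$$M\,\boldsymbol Eu_i=\boldsymbol E(S\operatorname{sgn}S)=\boldsymbol E|S|.$$

We have $\boldsymbol ES^2=M\sigma^2$. Since $\boldsymbol Ex^4\le b^2\sigma^2\le M\sigma^4$ by (4), we also have

$$\boldsymbol ES^4=M\,\boldsymbol Ex^4+3M(M-1)\sigma^4\le4M^2\sigma^4.$$

Hölder's inequality $\boldsymbol ES^2\le(\boldsymbol E|S|)^{2/3}(\boldsymbol ES^4)^{1/3}$ now gives $\boldsymbol E|S|\ge\sigma\sqrt M/2$. By (6),

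$$\boldsymbol Ez=\frac NM\,\boldsymbol E|S|\ge\frac{\sigma N}{2\sqrt M}\ge2t.$$

Consequently, an error implies $z-\boldsymbol Ez\ge t$ when $X\notin G_l$, and $-(z-\boldsymbol Ez)\ge t$ when $X\in G_l$.

*Part II. The Deviation:* Let $\lambda=t/(2\sigma^2N)$. By (6) and (4), $0<\lambda b\le b/(8\sigma\sqrt M)\le1$. Since $e^s\le1+s+s^2$ for $|s|\le1$, for either choice of sign

$$\boldsymbol Ee^{\pm\lambda u_i}\le1\pm\lambda\boldsymbol Eu_i+\lambda^2\sigma^2\le e^{\pm\lambda\boldsymbol Eu_i+\lambda^2\sigma^2}.$$

Independence, Markov's inequality, and (6) then yield

$$\Pr\bigl(\pm(z-\boldsymbol Ez)\ge t\bigr)\le e^{N\lambda^2\sigma^2-\lambda t}=e^{-t^2/(4\sigma^2N)}\le e^{-N/(256M)}.$$

Q.E.D.

*Remark (not needed for (1)):* The same steps give a much better constant in the range of [4]. Let $N\to\infty$ with $L\le N^{1/8}$, and take $M=\lfloor N/(\alpha\ln W)\rfloor$ for a fixed $\alpha>40\pi/9\approx13.96$. The central limit theorem, together with $\boldsymbol ES^2=M\sigma^2$, gives $\boldsymbol E|S|\sim\sigma\sqrt{2M/\pi}$. Choose $t=\lfloor N\boldsymbol E|S|/(2M)\rfloor$ and $\lambda=t/(\sigma^2N)$. As $\lambda\to0$, the term $s^2$ in Part II can be replaced by $(\frac12+o(1))s^2$, and the bound (8) becomes $e^{-(1-o(1))N/(4\pi M)}$. Because $4L^2M=O(W^{10/9})$, the total probability of failure is polynomially small.

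For fixed $\eta\in(0,1)$, Chebyshev's inequality shows that a random dichotomy of $\lfloor(2-\eta)LM\rfloor$ samples has at most $LM$ in each class, except with probability $O(1/(LM))$. Taking $\alpha<14$ and $\eta$ small, we obtain $C\ge W/(14\ln W)$ for large $N$, at some polynomial rate $\delta$.

The conditions of [4, Corollary 1] correspond at best to about $13.2$ in place of $14$. That figure, however, rests on a Gaussian tail exponent $\theta^2\alpha/2$ following [4, eq. (38)], where direct substitution gives $\theta^2\alpha/\pi$. Restoring this factor changes $13.2$ to about $20.7$.
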